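# Sensing with Optimal Complex Matrices: Three Active Sensors Force Duplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study complex $2\times N$ sensing matrices with unit columns, judged by the worst condition number of a three-column submatrix. For real matrices, Achanta, Dasgupta and Xu found that it is usually best to install each sensor twice. We ask whether this survives for complex matrices, whose columns range over a sphere instead of a circle. It does. The optimal eigenvalue ratio is $(9\sqrt3/(8\pi)+o(1))N$, and in every asymptotically optimal design all but $o(N)$ columns come in nearly parallel pairs. The main step is a sharp analogue of Thue's circle packing theorem for triples of points, attained by the hexagonal lattice with every point doubled. We also solve the case $N=8$ exactly, and show that doubling is optimal for the packing problem only in dimensions one and two.

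## I. Introduction

Suppose that $N$ sensors observe a signal $s\in\mathbb C^M$, and that only $K$ of them, which the designer cannot choose, are working. The sensors are the unit columns $a_1,\dots,a_N$ of a matrix $A$. If $S$ is the working set, we receive $A_S^*s$ plus noise, and the accuracy of least squares is governed by the spectrum of $A_SA_S^*$. The design problem is to minimize

$$\kappa(A)=\max_{|S|=K}\frac{\lambda_{\max}(A_SA_S^*)}{\lambda_{\min}(A_SA_S^*)}.$$

Achanta, Dasgupta and Xu [1], [2] solved this problem for real matrices with $M=2$ and $K=3$. For $N\ge6$ their optimum takes $\lceil N/2\rceil$ equally spaced directions and uses each twice, dropping one column when $N$ is odd. Their proof rests on the cyclic order of directions in the plane.

*Is duplication an accident of that order, or is it still optimal for complex sensors?* We show that it is asymptotically optimal, and that it is forced (Theorem 4.1). In particular, matrices of minimum coherence lose a constant factor.

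The problem is a small-dimensional case of the design of numerically erasure-robust frames [3]. Its local form asks how dense a planar multiset can be if the three squared distances in every triple sum to at least $2$. Such multisets are average-radius multiple packings, which have been studied in high dimensions [4], [5].

In the plane, the best earlier bound we know comes from ordinary double packings. Open discs of radius $\sqrt2/3$ about the points cover nothing three times. G. Fejes Tóth's density bound $\frac\pi6\cot\frac\pi{12}$ for such systems [6] therefore allows at most $2.799\ldots$ points per unit area. We obtain the sharp value $4/\sqrt3=2.309\ldots$. The corresponding statement for ordinary double packings is false, since Heppes [7] found one denser than the doubled hexagonal packing.

Truncating Voronoi cells and using convexity in their angles are classical methods of L. Fejes Tóth [8]. Transferring area between neighboring cells is also standard; see for example [9]. The new difficulty is that points may be arbitrarily close, and that a Voronoi cell may be smaller than the extremal average. All decimal estimates below come from evaluating elementary functions at the stated points.

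## II. The Condition Number of a Complex Submatrix for $M=2$

From now on $M=2$ and $K=3$. For a unit vector $a\in\mathbb C^2$, write

$$aa^*=\frac12\begin{pmatrix}1+x^{(3)}&x^{(1)}-ix^{(2)}\\ x^{(1)}+ix^{(2)}&1-x^{(3)}\end{pmatrix}.$$

This defines the usual Bloch vector $x\in S^2$, and every point of $S^2$ occurs. Real columns give a great circle. Put

$$Q(x,y,z)=|x-y|^2+|y-z|^2+|z-x|^2 .$$

If three columns have Bloch vectors $x,y,z$, then $A_SA_S^*$ has eigenvalues $(3\pm|x+y+z|)/2$, and $|x+y+z|^2=9-Q(x,y,z)$. Let $Q(A)$ be the least value of $Q$ over all triples of columns. Then

$$\kappa(A)=\frac{\big(3+\sqrt{9-Q(A)}\big)^2}{Q(A)}. \tag{2.1}$$

So we must maximize $Q(A)$. This also maximizes the worst smallest singular value.

By comparison, $|a_i^*a_j|^2=1-|x_i-x_j|^2/4$, so minimizing coherence means maximizing the least distance between Bloch vectors. Let $t_n$ be the largest possible least distance among $n$ points of $S^2$. We use the classical asymptotic formula [8], [10]

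$$n\,t_n^2\longrightarrow 8\pi/\sqrt3. \tag{2.2}$$

Call a multiset in Euclidean space *admissible* if $Q\ge2$ for every three of its members. Equivalently,

$$|y-x|^2+|z-x|^2-\langle y-x,z-x\rangle\ge1. \tag{2.3}$$

Doubling every point of a set with distances at least $1$ gives an admissible multiset.

## III. $K=3$, Points in the Plane

For large $N$, the worst triples occupy small and nearly flat parts of the sphere. We therefore solve the flat problem first.

**Theorem 3.1.** *Let $X$ be an admissible multiset in a square of side $L$. Let $\epsilon(x)$ be the distance from $x$ to the nearest other member. Then*

$$\sum_{x\in X}\Big(\frac{\sqrt3}4+\frac{\min\{\epsilon(x),1\}}{1000}\Big)\le (L+1)^2 .$$

*In particular, the greatest density of an admissible planar multiset is $4/\sqrt3$, attained by the doubled hexagonal lattice of spacing $1$.*

**Proof.** After an arbitrarily small perturbation and dilation, we may assume that the points are distinct. Repeat $X$ with period $L+1$ in both directions. A triple meeting two copies has two distances at least $1$, so the periodic set is admissible.

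Fix a periodic Delaunay triangulation. The Voronoi cell $V(x)$ has one side, possibly of length zero, for each Delaunay edge at $x$. Its vertices are the circumcenters of the triangles at $x$. We write $|V(x)|$ for its area.

Two points at distance less than $1/2$ form a *pair*. By (2.3), the distance $r$ from either of them to any third point satisfies $r^2+r/2+1/4>1$. Hence

$$r>0.65. \tag{3.1}$$

So pairs are disjoint, and each pair is a Delaunay edge. The two triangles on such an edge are called *thin*. The angle $\gamma$ opposite the pair in a thin triangle is at most $\pi/3$, because it faces the shortest side. Points in no pair are *single*.

We will bound the area of each pair up to certain deficits at its corners. We then add these deficits triangle by triangle, and show that the single points have enough spare area to cover what remains.

### A. (The Cells of a Pair)

Place a pair at $x=(-h,0)$, $y=(h,0)$, where $0<h<1/4$. Put

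$$\mu_0=\frac{\sqrt3}{4\pi}-\frac18=0.012832\ldots$$

and assign parameters to the pair as follows.

| Type | Range | $\tau$ | $\mu$ |
|---|---|---|---|
| tight | $h\le1/20$ | $1/2$ | $\mu_0-h/9$ |
| loose | $h>1/20$ | $4/7$ | $1/120$ |

Define $b>0$ by $b^2=\tau(1-\tau)(1-4h^2)$. For a tight pair $b^2=1/4-h^2\ge0.2475$. For a loose pair $b^2\ge9/49$.

We measure the two cells from the shifted centers $\tau x$ and $\tau y$. For a third point $z$, let $r=|z-x|$ and $\theta=\angle yxz$. The signed distance from $\tau x$ to the bisector of $xz$ is

$$p(x,z)=\frac r2-(1-\tau)h\cos\theta\ \ge\ \frac{\tau r}2+\frac{(1-\tau)(1-4h^2)}{2r}\ \ge\ b. \tag{3.2}$$

The first inequality is (2.3), and the second is the arithmetic-geometric mean inequality. Define $p(y,z)$ symmetrically.

An *outer corner* is a corner at a paired point $x$ of a Delaunay triangle $xzz'$ that does not contain the partner of $x$. Let $\phi(\alpha)=\tan\frac\alpha2-\frac\alpha2$. The *deficit* of an outer corner of angle $\alpha$ is

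$$D=\mu\alpha-b^2\phi(\alpha)-\frac b2\big(p(x,z)+p(x,z')-2b\big)\tan\frac\alpha2. \tag{3.3}$$

By (3.2), $D\le\mu\alpha-b^2\phi(\alpha)$. We compare this with the concave function

$$D_0(\alpha)=\mu_0\alpha-\phi(\alpha)/4 .$$

It vanishes at $0$ and $\pi/3$. Its slope at $\pi/3$ is $-\eta$, where $\eta=1/24-\mu_0=0.028834\ldots$.

Differentiation, together with $\phi(\alpha)\ge\alpha^3/24$, gives for $m,B>0$

$$\max_{0\le\alpha<\pi}\big(m\alpha-B\phi(\alpha)\big)=B\big((1+t^2)\arctan t-t\big)\le\tfrac23Bt^3,\qquad t=\sqrt{2m/B}. \tag{3.4}$$

The maximum is attained at $\alpha=2\arctan t$.

**Lemma 3.2.**

*(a) If $\alpha\le1.15$, then $\mu\alpha-b^2\phi(\alpha)\le D_0(\alpha)$. For a tight pair, the right side can be lowered by $0.107\,h\alpha$.*

*(b) Every outer corner satisfies $D\le\eta(\pi/3-\alpha)$.*

**Proof.** Since $\tan0.575=0.6480\ldots$, convexity gives $\phi(\alpha)\le0.064\alpha$ for $\alpha\le1.15$, and $\phi'(\alpha)\ge0.209$ for $\alpha\ge1.15$.

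For a tight pair, (a) follows from $h/9-0.064h^2\ge0.107h$. For a loose pair, it follows from $0.064(1/4-9/49)<\mu_0-1/120$.

For $\alpha\le1.15$, part (a) and the tangent line of $D_0$ at $\pi/3$ give $\mu\alpha-b^2\phi(\alpha)\le\eta(\pi/3-\alpha)$. This inequality persists for larger $\alpha$, because $0.209\,b^2>\mu+\eta$ for both types of pair. ∎

**Lemma 3.3.** *Let $\gamma_1,\gamma_2$ be the angles opposite the pair $x,y$ in its thin triangles. Summing $D$ over the outer corners at $x$ and $y$, we have*

$$|V(x)|+|V(y)|+\sum D\ \ge\ 2\Big(\frac{\sqrt3}4+\frac{2h}{1000}\Big)+D_0(\gamma_1)+D_0(\gamma_2).$$

**Proof.** Put $g=\tau h$, so that $g<b$. Let $\ell_0$ be the length of the common side of the two cells, and let $\ell$ be the total length of their other sides. Cutting the cells into triangles with apex $\tau x$ or $\tau y$ and using (3.2), we get

$$|V(x)|+|V(y)|\ge \tfrac12b\ell+g\ell_0. \tag{3.5}$$

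Split each side into two signed pieces at the foot of the perpendicular from its shifted center. The foot need not lie on the side. We collect the contributions to (3.5) at each Voronoi vertex.

At an outer corner, let the two sides be at distances $p_1,p_2$. The two pieces have signed lengths $(p_2-p_1\cos\alpha)/\sin\alpha$ and $(p_1-p_2\cos\alpha)/\sin\alpha$. Their contribution is

$$\frac b2(p_1+p_2)\tan\frac\alpha2=\Big(\frac{b^2}2+\mu\Big)\alpha-D.$$

Now take a thin triangle $xyz$, with $z$ above the axis and with angles $\theta_x,\theta_y,\gamma$. Its circumcenter is $o=(0,h\cot\gamma)$. Put

$$R=|o-\tau x|=|o-\tau y|,\qquad \omega=\arctan(\tau\tan\gamma).$$

Concavity of the arctangent gives $\omega\ge\tau\gamma\ge\gamma/2$.

The signed angle between $o-\tau x$ and the normal $z-x$ is $\beta_x=\theta_x+\omega-\pi/2$. Define $\beta_y$ in the same way. Then $\beta_x+\beta_y=2\omega-\gamma\ge0$. By (3.2), both $R\cos\beta_x$ and $R\cos\beta_y$ are at least $b$. The pieces of the two non-common sides ending at $o$ therefore have total signed length

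$$R\sin\beta_x+R\sin\beta_y=\int_{-\beta_y}^{\beta_x}R\cos t\,dt\ge b(2\omega-\gamma).$$

The piece of the common side has length $g\cot\omega$. Hence $o$ contributes at least

$$b^2\omega+g^2\cot\omega-\tfrac12b^2\gamma\ \ge\ J-\tfrac12b^2\gamma,$$

where minimizing over $\omega$ gives

$$J=b^2\arcsin\frac gb+g\sqrt{b^2-g^2}=2\int_0^g\sqrt{b^2-t^2}\,dt.$$

The outer angles at $x$ and $y$ sum to $2\pi+\gamma_1+\gamma_2$. Adding all contributions yields

$$|V(x)|+|V(y)|+\sum D\ge\sum_{j=1}^2\Big(\frac{\pi b^2}2+J+\pi\mu+\mu\gamma_j\Big).$$

By (3.4), $D_0(\gamma)-\mu\gamma\le\frac16\big(8(\mu_0-\mu)\big)^{3/2}$. It remains to prove

$$\frac{\pi b^2}2+J+\pi\mu-\frac16\big(8(\mu_0-\mu)\big)^{3/2}-\frac{\sqrt3}4\ \ge\ \frac{2h}{1000}. \tag{3.6}$$

For a tight pair, $J\ge h\sqrt{1/4-5h^2/4}\ge0.496h$. The left side of (3.6) equals

$$J-\frac{\pi h^2}2-\frac{\pi h}9-\frac16\Big(\frac{8h}9\Big)^{3/2}\ge(0.496-0.079-0.350-0.032)h=0.035h.$$

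For a loose pair, $\pi b^2/2+J$ is concave in $h$. Indeed, substituting $t=gs$ writes $J$ as an integral of concave functions of the form $h\sqrt{c_1-c_2h^2}$, with $c_1,c_2>0$. The values of $\pi b^2/2+J$ at $h=1/20$ and $h=1/4$ are $0.4089\ldots$ and $0.4086\ldots$. So the left side of (3.6) is at least

$$0.4086+0.02617-0.00114-0.43302>0.0005 .$$

This proves (3.6) in both cases. ∎

### B. (The Deficits in a Triangle)

Put $\nu=0.0038$.

**Lemma 3.4.** *Let $T$ be a Delaunay triangle that is not thin. Let $\sigma$ be the sum of its angles at single points, and let $k$ be the number of its sides joining two single points. Then the deficits in $T$ sum to at most $\nu(\sigma-k\pi/3)$.*

**Proof.** At each paired vertex put $e=D+\nu\alpha$. The claim becomes $\sum e\le\nu\pi(1-k/3)$.

Let $e_0(\alpha)=D_0(\alpha)+\nu\alpha$. By (3.4), its maximum is $0.007886\ldots$, attained near $40^\circ$. This is less than $2\nu\pi/3=0.007958\ldots$. Since $\eta>\nu$, Lemma 3.2 gives

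$$e\le\nu\pi/3\ \text{ if }\alpha\ge\pi/3,\qquad e\le2\nu\pi/3\ \text{ always}. \tag{3.7}$$

With no paired vertex, the claim reads $0\le0$. With one, it follows from (3.7). With three, it follows by summing Lemma 3.2(b).

Suppose that there are exactly two paired vertices $x,x'$, with angles $\alpha,\beta$, and one single vertex $z$. If either angle is at least $\pi/3$, then (3.7) suffices. Assume that both are smaller. By symmetry it is enough to show, at $x$, that

$$e\le\nu\pi/2=0.005969\ldots .$$

If $x$ is in a loose pair, (3.4) with $m=1/120+\nu$ and $B=9/49$ gives $e<0.00589$.

If $x$ is in a tight pair, we use the length of $xx'$. The sine rule gives

$$\frac{|x-x'|}{|x-z|}=\cos\alpha+\sin\alpha\cot\beta\ \ge\ w:=\frac2{\sqrt3}\cos\Big(\alpha-\frac\pi6\Big),$$

and $1\le w\le2/\sqrt3$. By (3.2), $|x-z|\ge2b-h$, and then

$$p(x,x')\ge\tfrac12\big(w(2b-h)-h\big)\ge wb-1.08h .$$

Since also $p(x,x')\ge b$, we have $p(x,x')-b\ge\frac34\big((w-1)b-1.08h\big)$. Combining (3.3), Lemma 3.2(a) and $\tan(\alpha/2)\ge\alpha/2$ gives

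$$e\le e_0(\alpha)-0.107h\alpha-\frac{3b\alpha}{16}\big((w-1)b-1.08h\big)\le e_0(\alpha)-0.046\,\alpha(w-1).$$

Both $e_0(20^\circ)$ and $e_0(55^\circ)$ are below $0.00582$. This settles all angles outside $[20^\circ,55^\circ]$.

On that interval, $\alpha(w-1)$ is log-concave, with endpoint values $0.0478\ldots$ and $0.0446\ldots$. Hence $e\le0.00789-0.046\cdot0.044<0.00587$ there. ∎

### C. (The Cell of a Single Point)

**Lemma 3.5.** *If a single point $z$ has $n(z)$ single Delaunay neighbors, then*

$$|V(z)|\ge\frac{\sqrt3}4+\frac1{1000}+\nu\Big(2\pi-\frac\pi3n(z)\Big).$$

**Proof.** Take $z=0$. List the other points with $|y_i|^2<8/9$ in order of increasing distance. Put

$$\xi_i=\sqrt{9/8}\,y_i,\qquad v_i=1-|\xi_i|^2 .$$

Since $z$ is single, $23/32\ge v_1\ge v_2\ge\dots>0$.

The bisector of $0y_i$ cuts a segment of area $\frac29f(v_i)$ from the disc of radius $\sqrt2/3$ about $0$, where

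$$f(v)=\arcsin\sqrt v-\sqrt{v(1-v)} .$$

Therefore

$$|V(z)|\ge\tfrac29\Big(\pi-\sum f(v_i)\Big). \tag{3.8}$$

The function $f$ is increasing and convex, since $f'(v)=\sqrt{v/(1-v)}$.

Condition (2.3) now reads $\langle\xi_i,\xi_j\rangle\le\frac78-v_i-v_j$. Expanding the squared norms of $\xi_1+\xi_2$, $\xi_1+\xi_2+\xi_3$ and $2\xi_1+\xi_2+\xi_3$ gives

$$v_1+v_2\le\tfrac54,\qquad v_1+v_2+v_3\le\tfrac{33}{20},\qquad 12v_1+7(v_2+v_3)\le\tfrac{59}4. \tag{3.9}$$

If fewer than three points are listed, these inequalities still hold with the missing $v_i$ set to zero.

Next we use planarity to prove

$$\sum v_i\le\tfrac95. \tag{3.10}$$

We may assume that at least two points are listed. Let $\xi_i,\xi_j$ be consecutive in angular order, with gap $\alpha$. Put $W=v_i+v_j$, $P=|\xi_i||\xi_j|$ and $t=\cos\alpha$, so that $W\le\frac78-Pt$. It suffices to show $W\le9\alpha/(5\pi)$ and sum over the gaps.

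Let $\alpha\ge\pi/2$. The claim is clear if $W\le7/8$. Otherwise $P\le1-W/2\le9/16$, and

$$W\le\frac78+\frac9{16}\Big(\alpha-\frac\pi2\Big)\le\frac{9\alpha}{5\pi}.$$

Let $\alpha<\pi/2$. Then $P^2\ge1-W\ge\frac18+Pt$. As $P\le1$, this gives $t\le7/8$. It also gives

$$P\ge\tfrac12\Big(t+\sqrt{t^2+\tfrac12}\Big)\ge\frac1{\sqrt8}+\frac t2+\frac{t^2}4 .$$

Using $\arcsin t\le t+0.4t^3$ on $[0,7/8]$, we obtain

$$\frac{9\alpha}{5\pi}-W\ge0.025-0.22t+0.5t^2>0,$$

since the discriminant is negative. This proves (3.10).

We now apply weak majorization: if the partial sums of $(v_i)$ are bounded by those of another nonincreasing sequence in $[0,1]$, then $\sum f(v_i)$ is at most the corresponding sum for that sequence.

*Case $v_1\le0.55$.* Comparing with $(0.55,0.55,0.55,0.15)$ gives $\sum f(v_i)<1.055$. Then (3.8) gives $|V(z)|>0.463$, while the required bound is less than $0.458$.

*Case $v_1>0.55$.* Here $|y_1|^2<0.4$, so $y_1$ is single by (3.1). A nearest neighbor is a Delaunay neighbor, so $n(z)\ge1$.

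Put $u=\max\{v_1,0.64\}$. By (3.9) and (3.10), we may compare with

$$\Big(u,\ \ \frac54-u,\ \ \frac{6-5u}7,\ \ \frac{11}{20}-\frac{6-5u}7\Big).$$

The sum of $f$ over these entries is convex in $u\in[0.64,23/32]$. At the two endpoints, rounding each term upward, it is at most

$$0.44730+0.40856+0.19483+0.04063=1.09132,$$
$$0.56220+0.31765+0.15153+0.06681=1.09819.$$

Thus (3.8) gives $|V(z)|>0.4540$. The required bound is at most $\sqrt3/4+0.001+5\nu\pi/3<0.4540$. ∎

### D. (Adding the Three Estimates)

All sums below are over one period. A thin triangle has at most one outer corner, namely the one opposite its pair. By Lemma 3.2(a), and since $D_0\ge0$ on $[0,\pi/3]$, its total deficit is at most $D_0(\gamma)$.

An edge joining two single points lies in two triangles, neither of them thin. Lemma 3.4 therefore gives

$$\sum_{\text{outer corners}}D\le\sum_{\text{thin triangles}}D_0(\gamma)+\nu\sum_{z\text{ single}}\Big(2\pi-\frac\pi3n(z)\Big).$$

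Add Lemma 3.3 over all pairs and Lemma 3.5 over all single points, and subtract this inequality. The cells have total area $(L+1)^2$, and a paired point has $\epsilon(x)=2h$. Theorem 3.1 follows. ∎

## IV. $K=3$, $N$ Is a Large Number

We can now answer the question of the introduction. The second term in Theorem 3.1 is what makes duplication compulsory.

**Theorem 4.1.** *Over complex $2\times N$ matrices with unit columns,*

$$\min_A\kappa(A)=\Big(\frac{9\sqrt3}{8\pi}+o(1)\Big)N .$$

*This asymptotic value is attained by doubling a minimum-coherence matrix with $\lceil N/2\rceil$ columns, and dropping one column if $N$ is odd.*

*Conversely, in any sequence of matrices attaining it, all but $o(N)$ Bloch vectors split into pairs of diameter $o(N^{-1/2})$. Choosing one vector from each pair gives $n=N/2-o(N)$ points with least distance $(1-o(1))t_n$.*

**Proof.** Write $Q(A)=2d^2$, where we may assume $d>0$. By (2.1), $\kappa(A)\sim18/d^2$ as $d\to0$. So we must show that the largest value of $Nd^2$ tends to $16\pi/\sqrt3$.

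*(Lower bound for the condition number)* Take a square of side $\ell$ tangent to $S^2$ at its center. Radial projection of the square onto the sphere does not increase distances. Its image has area at least $\ell^2(1+\ell^2/2)^{-3/2}$.

Lift the Bloch vectors in this image to the square and scale by $1/d$. The result is admissible, so Theorem 3.1 applies with $L=\ell/d$. Let $\epsilon_i$ be the distance from the $i$th Bloch vector to the nearest other one. Averaging over all rotations of the square gives

$$\frac{d^2}{4\pi}\sum_{i=1}^N\Big(\frac{\sqrt3}4+\frac{\min\{\epsilon_i/d,1\}}{1000}\Big)\le\Big(1+\frac d\ell\Big)^2\Big(1+\frac{\ell^2}2\Big)^{3/2}. \tag{4.1}$$

Since $d^2\le9/2$, the choice $\ell=1$ shows that $d=O(N^{-1/2})$. The choice $\ell=N^{-1/6}$ then makes the right side $1+O(N^{-1/3})$. Hence

$$Nd^2\le16\pi/\sqrt3+O(N^{-1/3}).$$

*(Achievability)* The doubled matrix has $d\ge t_{\lceil N/2\rceil}$. By (2.2), it has $Nd^2\ge16\pi/\sqrt3-o(1)$.

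*(Necessity of duplication)* If $Nd^2\to16\pi/\sqrt3$, then (4.1) gives $\sum_i\min\{\epsilon_i/d,1\}=o(N)$. So there is a sequence $\zeta_N\to0$ such that $\epsilon_i\le\zeta_Nd$ for all but $o(N)$ indices.

Suppose that two points are within $\zeta_Nd$ of each other. By (2.3), the distance $r$ from either one to a third point satisfies $(r+\zeta_Nd)^2\ge d^2$. For large $N$, the indices above therefore form disjoint pairs, and different pairs are at distance at least $(1-\zeta_N)d$. Finally, $d\sim t_n$ by (2.2). ∎

## V. $K=3$, $N=8$

For small $N$, doubling can fail. When $N=6$, every doubled design has $Q(A)\le6$. The triangular prism with squared base edge $24/11$ and squared height $12/11$ has $Q(A)=72/11$. For eight sensors, however, doubling is exactly optimal.

**Theorem 5.1.** *For $N=8$, the minimum of $\kappa(A)$ is $(19+3\sqrt{33})/8$. It is attained when the Bloch vectors form a doubled regular tetrahedron, and also when they form a cube.*

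**Proof.** Both configurations have $Q(A)=16/3$, which gives the stated value. For the bound we use a three-point moment argument; see [11] for such arguments with other conditions on triples.

Given $x_1,\dots,x_8\in S^2$, let $I+C$ be the Gram matrix of the unit vectors $\hat x_i=\frac12(\sqrt3x_i,1)\in\mathbb R^4$. For a triple $T=\{i,j,k\}$, put $c_T=C_{ij}+C_{jk}+C_{ki}$. Its value of $Q$ is $\frac83(3-c_T)$, so we need a triple with $c_T\ge1$.

Put $r_i=\sum_jC_{ij}$ and $q_i=\sum_jC_{ij}^2$. Expanding gives

$$\sum_Tc_T^2=2\sum q_i+\sum r_i^2,\qquad \sum_Tc_T^3=3\sum q_ir_i+\operatorname{tr}C^3 .$$

For general $N$ the second identity has an additional term $(N-8)\sum_{i<j}C_{ij}^3$, which vanishes here.

Write

$$\sum\hat x_i\hat x_i^{\mathsf T}=2I+E,\qquad E=\begin{pmatrix}H&s\\ s^{\mathsf T}&0\end{pmatrix}.$$

Then $\operatorname{tr}H=0$ and $0\preceq2I+H\preceq6I$. Put $\rho_i=\sqrt3\langle s,x_i\rangle$ and $\sigma_i=\frac34x_i^{\mathsf T}Hx_i$. We have

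$$r_i=1+\rho_i,\qquad q_i=1+\sigma_i+\rho_i/2,\qquad\sum\rho_i=4|s|^2.$$

The eigenvalues of $C$ are those of $I+E$ together with four copies of $-1$. Hence $\sum q_i=8+\operatorname{tr}E^2$ and $\operatorname{tr}C^3=3\operatorname{tr}E^2+\operatorname{tr}E^3$. Substituting,

$$\sum_Tc_T^2(c_T-1)=\big(4\operatorname{tr}H^2+\operatorname{tr}H^3\big)+\big(12|s|^2+3s^{\mathsf T}Hs\big)+3\sum\sigma_i\rho_i+\tfrac12\sum\rho_i^2 .$$

Next,

$$\sum\sigma_i^2\le\tfrac9{16}\sum|Hx_i|^2=\tfrac34\operatorname{tr}\big(H^2(2I+H)\big),\qquad\sum\rho_i^2=4s^{\mathsf T}(2I+H)s .$$

Since $2I+H\preceq6I$, the first bracket above is at least $\frac{16}9\sum\sigma_i^2$, and the second is at least $\sum\rho_i^2$. Therefore

$$\sum_Tc_T^2(c_T-1)\ge\sum_i\Big(\tfrac{16}9\sigma_i^2+3\sigma_i\rho_i+\tfrac32\rho_i^2\Big)\ge0 .$$

The $c_T$ are not all zero, because $\sum c_T^2\ge2\sum q_i\ge16$. So some $c_T$ is at least $1$. ∎

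## VI. $K=3$, Points in Dimension $n\ge3$

Real and complex sensors lead to admissible multisets on the line and in the plane. These are the only dimensions in which doubling wins.

**Theorem 6.1.** *Doubling a densest packing of unit-diameter balls gives a densest admissible multiset in $\mathbb R^n$ if and only if $n\le2$.*

**Proof.** Let $\Delta_n$ be the largest number of centers per unit volume in such a packing. Doubling gives density $2\Delta_n$.

For $n=1$, points $x\le y\le z$ have $Q\le2(z-x)^2$. Any three points thus span length at least $1$, and the density is at most $2$. This is the flat version of the argument in [1]. The case $n=2$ is Theorem 3.1.

For $n\ge4$, shrink a densest packing by the factor $\sqrt{2/3}$. Its centers are admissible and have density $(3/2)^{n/2}\Delta_n>2\Delta_n$.

For $n=3$, take the product of a hexagonal lattice of squared spacing $2/3$ and a one-dimensional lattice of squared spacing $1/3$. The value of $Q$ is the sum of a horizontal part and a vertical part.

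- If the three horizontal projections are distinct, the horizontal part is at least $2$.
- If they all agree, the vertical part is at least $(1+1+4)/3=2$.
- Otherwise, the two parts are at least $4/3$ and $2/3$.

So this lattice is admissible. Its density is $3$, whereas $2\Delta_3=2\sqrt2$ by Hales's theorem [12]. ∎

## VII. Conclusion and Future Work

With three active complex sensors, the best worst-case eigenvalue ratio grows like $9\sqrt3N/(8\pi)$. It can be reached only by nearly duplicating almost every sensor. The phenomenon found in [1] thus persists on the sphere, although its flat version fails in every higher dimension.

We have determined an exact finite optimum only for $N=8$. We conjecture that the doubled octahedron and the doubled icosahedron are optimal for $N=12$ and $N=24$. We also do not know whether using each direction three times is asymptotically optimal for complex matrices with $K=4$.
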